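# On estimation of a smooth high-dimensional function under $L_1$ loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function of $n$ variables is observed in Gaussian white noise of level $\varepsilon$. It lies in one of the two Sobolev balls studied by Ingster and Suslina, with fixed smoothness $\sigma\ge1$. We work in their regime $n\gg\log\varepsilon^{-1}$, $\log n=o(\log\varepsilon^{-1})$, and determine how far their sharp bound on the $L_2$ error can be lowered when the error is measured in $L_1$.

The ratio of the two minimax risks tends to an explicit constant. For the ball defined by pure partial derivatives, this constant is $\sqrt{\log2}=0.832\ldots$ for every $\sigma\ge1$. Linear estimators cannot go below $2\sqrt2/\pi=0.900\ldots$. The proof extends an integrated form of Borell's Gaussian inequality to bounded random functions on the torus, after removal of a part with a short description.

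## 1 Statement of the problem

The data are
$$X=f+\varepsilon\dot B,\qquad f\in L_2([0,1]^n),$$
where $\dot B$ is Gaussian white noise. Thus $X(\phi)=(f,\phi)+\varepsilon\dot B(\phi)$ is available for every $\phi\in L_2$. The signal belongs to a periodic Sobolev ball $\mathcal F_n$, defined in Section 2.1. We compare the risks
$$R_1=\inf_{\tilde f}\sup_{f\in\mathcal F_n}E_f\|\tilde f-f\|_1,\qquad R_2=\inf_{\tilde f}\sup_{f\in\mathcal F_n}\big(E_f\|\tilde f-f\|_2^2\big)^{1/2}.$$
We write $R_1^{\rm lin}$ for the first risk when only estimators $\tilde f(x)=b(x)+X(\lambda_x)$, with nonrandom $b$ and $\lambda_x\in L_2$, are allowed.

Pinsker [15] found the sharp asymptotics of the quadratic risk on ellipsoids, using linear estimators and Gaussian priors. Ingster and Suslina [9] evaluated $R_2$ when $n$ grows as $\varepsilon\to0$. They found a separate regime,
$$n/\log\varepsilon^{-1}\to\infty,\qquad \log n=o(\log\varepsilon^{-1}),\tag{1}$$
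in which the risk is governed by lattice points with few nonzero coordinates. Related later results concern approximation numbers [12], Lipschitz functions under log-concave measures [3], and ellipsoids on the Boolean cube [2]. All of these measure the error in $L_2$.

Sharp $L_p$ constants are known for classes of analytic functions [8]. For Sobolev balls under (1), the best bound known to us is $R_1\le R_2$. The purpose of this paper is to find the limit of $R_1/R_2$.

Section 2 states the results. Section 3 proves the lower bounds, using a nonlinear transform of a Gaussian field as the prior. Section 4 reduces the matching upper bound to an inequality for bounded random functions, which is proved in Section 5.

## 2 Main results

### 2.1 Sobolev semi-norms

Let $\hat f(l)$, $l\in\mathbb Z^n$, be the Fourier coefficients of $f$, and let $|l|$ be the Euclidean norm. As in [9], $\mathcal F_n=\{f:\sum_l c_l^2|\hat f(l)|^2\le1\}$, where either
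$$c_l^2=\sum_{i=1}^n|2\pi l_i|^{2\sigma}\tag{2}$$
or
$$c_l^2=|2\pi l|^{2\sigma}.\tag{3}$$
Put $s=1$ for (2) and $s=\sigma$ for (3). Theorem 6 (1) of [9] states that, under (1),
$$R_2\sim(2\pi)^{-\sigma}H^{-s/2},\qquad H=\frac{2\log\varepsilon^{-1}}{\log n-\log\log\varepsilon^{-1}}.\tag{4}$$

For an integer $k\sim cH$, with $c>0$ fixed, we use the notation
$$D=n/k,\qquad T=(2\pi)^\sigma k^{s/2}.$$
Then (1) and (4) give
$$k\to\infty,\quad D\to\infty,\quad D^k=\varepsilon^{-2c+o(1)},\quad T=\varepsilon^{-o(1)},\quad TR_2\to c^{s/2}.\tag{5}$$

### 2.2 Extreme problem

Define a probability sequence $(p_j)$ and constants $\kappa_s>0$ by
$$\frac2\pi\arcsin\rho=\sum_{j\ge1}p_j\rho^j,\qquad \kappa_s^2=\sum_{j\ge1}p_jj^{-s}=\frac2\pi\sum_{i\ge0}\binom{2i}{i}\frac{4^{-i}}{(2i+1)^{s+1}}.$$
The $p_j$ are the squared Hermite coefficients of the sign function. We have
$$\kappa_1^2=\frac2\pi\int_0^1\frac{\arcsin\rho}{\rho}\,d\rho=\log2,$$
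and $\kappa_s$ decreases to $\sqrt{2/\pi}$ as $s\to\infty$. By Jensen's inequality,
$$\kappa_s^2\ge(\log2)^s\qquad(s\ge1).\tag{6}$$

**Lemma 2.1** *Let $\psi:\mathbb R^r\to[-1,1]$ have mean $m$ and Hermite components $\psi_j$ under the standard Gaussian measure. For $s>0$,*
$$\sum_{j\ge1}j^{-s}\|\psi_j\|_2^2\le\kappa_s^2(1-m^2).$$

**Proof.** Borell's inequality [4] (see also [13]) says that, for $0\le\rho\le1$, the sum $\sum_j\rho^j\|\psi_j\|_2^2$ is maximal at the function $\operatorname{sign}(x_1-a)$ with mean $m$. By the formula for bivariate normal orthant probabilities,
$$\sum_{j\ge1}\rho^j\|\psi_j\|_2^2\le\frac2\pi\int_0^\rho\frac{e^{-a^2/(1+y)}}{\sqrt{1-y^2}}\,dy.$$
The numerator increases in $y$, and the right side equals $1-m^2$ at $\rho=1$. Hence the right side is at most $(1-m^2)\frac2\pi\arcsin\rho$. Put $\rho=e^{-t}$ and integrate against $t^{s-1}dt/\Gamma(s)$. $\square$

### 2.3 Sharp asymptotics for $n\gg\log\varepsilon^{-1}$

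**Theorem 1** *Let $\sigma\ge1$ be fixed and assume (1). For the norm (2),*
$$R_1\sim\sqrt{\log2}\;R_2\sim\frac1{(2\pi)^\sigma}\left(\frac{\log2\,(\log n-\log\log\varepsilon^{-1})}{2\log\varepsilon^{-1}}\right)^{1/2}.$$
*For the norm (3), $R_1\sim\kappa_\sigma R_2$.*

The lower bound is proved in Section 3.1 and the upper bound in Sections 4 and 5.

**Theorem 2** *Under the same assumptions, for both norms,*
$$\liminf R_1^{\rm lin}/R_2\ge2\sqrt2/\pi>\kappa_s.$$
*In particular, linear estimators are not asymptotically minimax under $L_1$ loss.*

The proof is in Section 3.2.

**Remark 2.1** The estimator in Theorem 1 comes from the minimax theorem, and we do not give an efficient algorithm. We make no claim about the limit of $R_1/R_2$ when $\sigma<1$ or $n=O(\log\varepsilon^{-1})$.

**Remark 2.2** Several ideas in Section 5 have precedents.

- Polynomials with small contractions, or small tensor eigenvalues, are nearly Gaussian [14, 6]. Limits of Gaussian polynomials are applied to Borell's inequality in [10].
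- The energy increment argument is that of weak regularity lemmas [7].
- Random partitions of the coordinates are used in [11] to estimate polynomials of growing degree.
- The splitting of a Gaussian factor is modelled on spectral rigidity theorems such as [5].

The decomposition in [6] is designed for bounded degree, whereas our degree may be almost of order $n$. We therefore prove Gaussian behaviour only in the lowest band of frequencies that cannot be estimated. By (6), this is enough.

## 3 Proof of Theorems 1, 2: lower bounds

Take a small $\delta>0$ and $k=\lceil(1+\delta)H\rceil$. Let $\mathcal A$ be the set of $l\in\{0,\pm1\}^n$ with exactly $k$ nonzero coordinates. Then $c_l=T$ on $\mathcal A$, and $\varepsilon^2\#\mathcal A\ge\varepsilon^2D^k\to\infty$. Let $(\phi_a)$ be the orthonormal system of the $\#\mathcal A$ functions $\sqrt2\cos2\pi l\cdot x$ and $\sqrt2\sin2\pi l\cdot x$, with one pair for each $\pm l\in\mathcal A$.

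### 3.1 Arbitrary estimators

Put $G=(\#\mathcal A)^{-1/2}\sum_a\xi_a\phi_a$, with independent standard normal $\xi_a$. This field is stationary with variance 1. Its covariance function $r$ satisfies $\int r^2=1/\#\mathcal A$.

Write $\operatorname{sign}=\sum b_j\mathsf H_j$ in the orthonormal Hermite polynomials. Fix $J$, and put
$$\kappa_{s,J}^2=\sum_{j\le J}p_jj^{-s},\qquad a_j=b_jj^{-s}/\kappa_{s,J},\qquad\psi=\sum_{1\le j\le J}a_j\mathsf H_j.$$
Then $\sum j^sa_j^2=1$, and $E\psi(\zeta)\operatorname{sign}\zeta=\kappa_{s,J}$ for a standard normal $\zeta$.

The field $\mathsf H_j(G)$ has covariance $r^j$. Its spectral measure is therefore the law of a sum of $j$ independent uniform elements of $\mathcal A$. The expected number of coordinates used by more than one summand is at most $j^2k^2/n=o(k)$. So this measure concentrates on the shell
$$|c_l^2/(j^sT^2)-1|\le\delta.$$
Let $G_j$ be the part of $\mathsf H_j(G)$ on this shell, so that $E\|G_j-\mathsf H_j(G)\|_2^2\to0$. We take $\delta$ so small that the shells for $j\le J$ are disjoint.

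The variance of $\|\mathsf H_j(G)\|_2^2$ is $O(\int|r|)=o(1)$. Consequently $(1+\delta)^{-1}T^{-1}\sum a_jG_j$ lies in $\mathcal F_n$ with probability tending to 1. Let $f$ equal this function on that event, and 0 otherwise. Then
$$E\|(1+\delta)Tf-\psi(G)\|_1\to0.$$
Since $\|f\|_2\le1$, the mutual information $I$ between $\xi$ and $X$ is at most $1/(2\varepsilon^2)=o(\#\mathcal A)$.

Let $[\,\cdot\,]_R$ denote truncation to $[-R,R]$, and let $q$ be an odd Lipschitz function with $|q|\le1$. For any estimator $\tilde f$, put $w=[(1+\delta)T\tilde f]_R$. Then
$$(1+\delta)T\,E\|f-\tilde f\|_1\ge E[\psi(\zeta)]_R\,q(\zeta)-E\int w\,q(G)-o(1).$$
For nonrandom $w$, the map $\xi\mapsto\int wq(G)$ is odd and has Lipschitz constant at most $R\operatorname{Lip}(q)/\sqrt{\#\mathcal A}$. Gaussian concentration and the variational formula for relative entropy give
$$E\int wq(G)\le R\operatorname{Lip}(q)\sqrt{2I/\#\mathcal A}\to0.$$
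Let $R\to\infty$ and $q\to\operatorname{sign}$, then $\delta\to0$, then $J\to\infty$. By (5), $\liminf R_1/R_2\ge\kappa_s$. $\square$

### 3.2 Linear estimators

We may assume that the maximal risk of $b(x)+X(\lambda_x)$ is at most 1. Its risk at $f=0$ is at least $\sqrt{2/\pi}\,\varepsilon\int\|\lambda_x\|_2dx$, so $\int\|\lambda_x\|_2dx\le2/\varepsilon$.

By Jensen's inequality, the average of its risks at $\pm\phi_a/T\in\mathcal F_n$ is at least
$$T^{-1}\Big(\|\phi_a\|_1-\int|(\lambda_x,\phi_a)|\,dx\Big).$$
Here $\|\phi_a\|_1=2\sqrt2/\pi$. By Bessel's inequality, the average over $a$ of the integral is at most $2/(\varepsilon\sqrt{\#\mathcal A})\to0$. Letting $\delta\to0$ proves Theorem 2. $\square$

## 4 Proof of Theorem 1: upper bound

From now on $k=\lfloor(1-\delta)H\rfloor$. Fix an arbitrary sequence $\varepsilon\to0$ and a free ultrafilter on it. All limits are taken along this ultrafilter.

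Rescale the torus to $\mathbb T=(\mathbb R/2\pi\sqrt k\,\mathbb Z)^n$, keeping total measure 1. The operator $N=-\Delta$ then multiplies the $l$-th coefficient by $|l|^2/k$. Put $M=\max(N,1)^{-s/2}$.

For a fixed integer $m$ and fixed $C$,
$$\#\{l:\ \#\operatorname{supp}l\le mk,\ |l|^2\le Ck\}\le\binom n{mk}e^{Ck}\Big(\sum_{j\in\mathbb Z} e^{-j^2}\Big)^{mk}\le D^{mk}e^{O(k)}.\tag{7}$$

We consider sequences $u=(u_\varepsilon)$ of random functions on $\mathbb T$, defined on standard probability spaces $\Omega_\varepsilon$. Write
$$\langle u,v\rangle=\lim E\int u_\varepsilon\cdot v_\varepsilon,\qquad\|u\|^2=\langle u,u\rangle.$$
The notation $\|\cdot\|_p$ still refers to a single realization.

A *short message* is a sequence $S=(S_\varepsilon)$ of random variables with at most $\exp(D^{(1+o(1))k})$ values. A pair of short messages is short. We write $E_S$ for conditional expectation given $S$. A sequence of random functions is *known* if it is determined by some short message.

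**Proposition 4.1** *Let $k\to\infty$, $n/k\to\infty$ and $s\ge1$. For every sequence $\varphi$ of random functions with $|\varphi|\le1$, and every $\eta>0$, there is a known $w$ with $|w|\le1$ and*
$$\|M(\varphi-w)\|\le\kappa_s+\eta.$$

We deduce the upper bound. For $\sigma\ge1$, both norms satisfy $c_l^2\ge T^2(|l|^2/k)^s$. By (5) and (7), the projection estimator recovers the part of $Tf$ with $|l|^2\le k$ with $L_2$ error $o(1)$.

The remaining part $u$ lies in the compact convex set
$$\mathcal U=\{u:\ \hat u(l)=0\text{ for }|l|^2\le k,\ \|M^{-1}u\|_2\le1\}.$$
It is observed as $Y=u+\varepsilon T\dot B$ on the remaining frequencies. The risk functions of $\mathcal U$-valued estimators are equicontinuous on $\mathcal U$, and the loss is convex, so the minimax theorem applies. It suffices to show that the Bayes risks of any sequence of priors on $\mathcal U$ have limit at most $\kappa_s$.

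Let $\Omega_\varepsilon$ carry $u$ and the noise. Choose a short $S$ such that $\|E_Su\|^2$ is within $\eta^2$ of its supremum over short messages. Put $\bar u=E_Su$. For every short $S'$ we have $\|E_{S,S'}u-\bar u\|\le\eta$. Hence
$$|\langle u-\bar u,w\rangle|\le\eta\|w\|\quad\text{for every known }w.\tag{8}$$
Apply Proposition 4.1 to $\varphi=\operatorname{sign}(u-\bar u)$. Since $\|M^{-1}(u-\bar u)\|\le1$,
$$\lim E\|u-\bar u\|_1=\langle u-\bar u,\varphi-w\rangle+\langle u-\bar u,w\rangle\le\kappa_s+2\eta.$$

It remains to recover $\bar u$ from the data. Let $\tilde u$ maximize $Y(v)-\|v\|_2^2/2$ over the finitely many values $v$ of $\bar u$. Then
$$\|u-\tilde u\|_2^2\le\|u-\bar u\|_2^2+4\varepsilon T\max_v|\dot B(v)|.$$
The last term has mean $O(\varepsilon TD^{(1+o(1))k/2})=o(1)$, so $\|u-\tilde u\|\le\|u-\bar u\|$. The estimator $\tilde u$ is itself known, because it takes no more values than $S$. Expanding the square and using (8), we get $\|\tilde u-\bar u\|\le2\eta$.

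Thus the limiting Bayes risk is at most $\kappa_s+4\eta$. Let $\eta\to0$ and then $\delta\to0$. $\square$

## 5 Proof of Proposition 4.1

### 5.1 The limit space

A *field* is a sequence of random functions that can be approximated in $\|\cdot\|$ by uniformly bounded sequences. Its values may be scalars, vectors or matrices, with the Euclidean norm. Sequences at distance zero represent the same field, and the fields of each kind form a Hilbert space.

We use Loeb's construction [1, Chapter 3]. The ultraproduct of the spaces $\Omega_\varepsilon\times\mathbb T$ carries a probability measure whose $L_\infty$, $L_2$ and $L_1$ are represented by uniformly bounded, uniformly square integrable and uniformly integrable real sequences, respectively. Continuous functions act pointwise, and expectation is $\mathbb E=\lim E\int$. In particular, the real fields are exactly the elements of this $L_2$.

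Let $P_t=e^{-tN}$, so that $P_tu(x)=E_zu(x+z)$ with $z\sim\mathcal N(0,2tI_n)$. From $\nabla P_tu=E_z[z\,u(x+z)]/2t$ we get the dimension-free bounds
$$|\nabla P_tu|^2\le P_t|u|^2/2t,\qquad|\nabla P_tu|\le C_t(P_t|u|^{4/3})^{3/4},\tag{9}$$
the second for real $u$. Call a field *smooth* if it has a representative that is uniformly bounded together with its first two derivatives. By (9), $P_t$ maps bounded fields to smooth ones.

The operators $P_t$ act on fields and define a spectral resolution of $N$ on $[0,\infty]$. We use the following fact repeatedly.

**(T)** *If a closed subspace of fields is invariant under translation by every nonrandom sequence $(z_\varepsilon)$, then its orthogonal projection commutes with the spectral resolution.*

Indeed, let $u$ be in the subspace and let $v$ be orthogonal to it. Choosing nearly maximizing $z_\varepsilon$ shows that $\sup_z|E\int v\cdot u(\cdot+z)|\to0$. Hence $\langle v,P_tu\rangle=0$.

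Put $\theta=1/\log2$, and note that $\theta<3/2$. We need three classes of fields.

- A field is *low* if its spectrum lies in $[0,\theta]$. We always represent it by trigonometric polynomials with frequencies $|l|^2\le3k/2$.
- A field $g$ is *centred* if $\|E_Sg\|=0$ for every short $S$. Equivalently, it is orthogonal to all bounded known fields.
- An $\mathbb R^n$-valued field $V$ is *vertical* if $\|V\cdot e\|=0$ for every bounded known vector field $e$.

Vertical fields are centred. They form a translation invariant subspace. Its orthogonal complement is the closed span of the products $ue$, with $u$ bounded and real and $e$ bounded and known.

Gradients and divergences of low fields are low fields, and they are centred if the original field is. To check uniform square integrability, replace the field by its image under $P_t$ and let $t\to0$. The first bound in (9) handles gradients. By duality, the second bound shows that $\operatorname{div}P_t$ is bounded on $L_4$, which handles divergences.

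Finally, let $\mathcal B$ be the $\sigma$-algebra generated by the smooth known real fields. These fields form an algebra, so they are dense in $L_2(\mathcal B)$.

### 5.2 Fourth moments

We begin with a reduction for multilinear sums. Fix $p$, and let $u_1,\dots,u_p$ be polynomials with frequencies $|l|^2=O(k)$. For a tuple of frequencies with $l_1+\dots+l_p=0$, the *type* of a coordinate $i$ is the vector $c=(l_{1i},\dots,l_{pi})$. The *profile* $\nu$ lists the number $\nu_c$ of coordinates of each nonzero type. Consider
$$\sum_{l_1+\dots+l_p=0}\chi(\nu)\prod_a\hat u_a(l_a),\qquad\chi=O(1).\tag{10}$$

Since $\sum\nu_c|c|^2\le Ck$, there are at most $e^{Ck}\prod_{c\ne0}(1-e^{-|c|^2})^{-1}=e^{O(k)}$ profiles. Colour the coordinates independently, using colour $c\ne0$ with probability proportional to $e^{-|c|^2}$. Call a tuple *compatible* if each coordinate of nonzero type has its type as its colour. The probability of compatibility depends only on the profile and is at least $e^{-O(k)}$.

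Thus (10) is a linear combination of *elementary sums*, with nonrandom coefficients of total size $e^{O(k)}$. An elementary sum runs over the tuples with a fixed profile that are compatible with a fixed colouring.

Its summation indices are the sets $A_c$ of coordinates of type $c$. They range independently over the $\nu_c$-element subsets of the colour classes. The factor $\hat u_a(l_a)$ is an array indexed by the $A_c$ with $c_a\ne0$, and its $\ell_2$ norm is at most $\|u_a\|_2$. Each index occurs in at least two factors, because the entries of a type sum to zero.

Applying the Cauchy–Schwarz inequality to one index at a time gives:

**(C)** *If each index occurs in at least two arrays, the sum of their product is bounded in absolute value by the product of their $\ell_2$ norms.*

So (10) is at most $e^{O(k)}\prod\|u_a\|_2$ in absolute value. In particular, in any dimension and for fixed $m$, such polynomials satisfy
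$$\|u\|_{2m}\le e^{O(k)}\|u\|_2.\tag{11}$$

**Lemma 5.1** *Consider finitely many centred low fields, with $n^{O(1)}$ real components in all. There are representatives and a short $S$ such that, uniformly over quadruples of components and for every fixed $m$,*
$$E\int\Big|E_S(g_1g_2g_3g_4)-\sum E_S(g_ag_b)\,E_S(g_cg_d)\Big|=O(n^{-m}).$$
*The sum runs over the three pairings of $\{1,2,3,4\}$.*

**Proof.** Put
$$L=k+\log n,\qquad\tau=\exp(-\sqrt{Lk\log D}),\qquad B=D^k/\tau.$$
Since $L=o(k\log D)$, we have $\tau=D^{-o(k)}$ and $\tau e^{CL}\to0$ for every $C$. Call a quantity *negligible* if it is at most $\tau^{1/2}e^{O(L)}$.

*Choice of the message.* Let $\mathbf g$ be the vector of all components. Set it to zero on the event $\|\mathbf g\|_2>k$. By uniform square integrability, this does not change the fields.

Start from the trivial message. Append a variable with at most $e^{2B}$ values whenever this increases the mean squared norm of the conditional expectation of $\mathbf g$ by more than $\tau^2$. The process stops after at most $k^2/\tau^2$ steps, at a short message $S_1$.

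Replace $\mathbf g$ by $\mathbf g-E_{S_1}\mathbf g$. The fields are unchanged because they are centred. Now $\|\mathbf g\|_2\le2k$, and every component $g$ satisfies
$$\Big|E\int gw\Big|\le\tau\tag{12}$$
whenever $\|w\|_2\le1$ and $w$ is determined by $S_1$ and a variable with at most $e^{2B}$ values.

Let $\Lambda=\{l:\#\operatorname{supp}l\le k,\ |l|^2\le2k\}$. By (7), $\#\Lambda\le D^ke^{O(k)}$. Let $q_{ab}$ be the part of the product $g_ag_b$ coming from pairs of frequencies $l,l'$ with $l_i=-l_i'\ne0$ at more than $k$ coordinates. What remains of each of $l,l'$ has squared norm less than $k/2$. So $q_{ab}$ has frequencies in $\Lambda$, and the bound on (10) gives $\|q_{ab}\|_2\le e^{O(k)}$.

All the $q_{ab}$ can therefore be specified to within $\tau$ in $L_2$ by a variable $S_2$ with at most $e^B$ values. Put $S=(S_1,S_2)$.

*Reduction to two cases.* Let $w$ be determined by $S$, with $\|w\|_2\le1$ and frequencies $|l|^2\le24k$. We claim that
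$$E\int w\,(g_1g_2-q_{12})\quad\text{and}\quad E\int w\Big(g_1g_2g_3g_4-\sum q_{ab}q_{cd}\Big)\tag{13}$$
are negligible. This proves the lemma: take for $w$ the normalized conditional expectation of the bracket, and use that $S$ determines each $q_{ab}$ to within $\tau$.

Both integrals have the form (10). Call two factors *partners* if there are more than $k$ coordinates at which their frequencies are the only nonzero ones. This property depends only on the profile. The frequency of a factor $g_a$ has at most $3k/2$ nonzero coordinates, so $g_a$ has at most one partner.

If every $g_a$ has a partner among the $g$'s, then exactly one pairing contributes, and $\chi=0$. It remains to bound the elementary sums in which some factor $g=g_a$ has no partner, or has partner $w$.

*Case 1: no partner.* Let $C_g$ be the matrix indexed by $l,l'\in\Lambda$ whose entry is $\hat g(l+l')$ if the supports of $l,l'$ are disjoint, and 0 otherwise. For unit vectors $\alpha,\beta$, the number $\alpha^TC_g\beta$ is the integral of $g$ against a function of norm at most $2^k$. Choose nearly maximizing $\alpha,\beta$ from $1/4$-nets. Then (12) gives
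$$E\|C_g\|_{\rm op}\le2^{k+1}\tau.$$

For each other factor, group together the coordinates that it shares with $g$ alone. Treat the remaining nonzero coordinates of the frequency of $g$ as singleton groups. Every group has size at most $k$, and their total size is at most $3k/2$.

The groups can be packed into two bins of size at most $k$. Indeed, if some group has size at least $k/2$, put it alone in the first bin. Otherwise add groups to the first bin until it reaches size $k/2$ or none remain.

Fix all indices except those shared by $g$ and exactly one other factor. The sum over the latter indices is a bilinear form in a submatrix of $C_g$, whose rows and columns correspond to the two bins. It is at most $\|C_g\|_{\rm op}$ times the product of the norms of the corresponding slices of the other factors.

Each fixed index occurs in at least two of those other factors. By (C), the elementary sum is at most $\|C_g\|_{\rm op}(2k)^3$. Its mean is negligible.

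*Case 2: partner $w$.* First sum over the indices shared by $g$ and $w$ alone. This produces the array
$$Z(l,l')=\sum_{m\in\mathcal M}\hat g(l+m)\hat w(l'-m).$$
Here $\mathcal M$ is a nonrandom set of vectors supported on the relevant colour classes. The vectors $l,l'$ are supported off those classes, and $l\in\Lambda$.

Put
$$\omega(l')^2=\sum_{m\in\mathcal M}|\hat w(l'-m)|^2,\qquad y(l')=\|Z(\cdot,l')\|_2/\omega(l'),$$
with $0/0=0$. Then $\sum\omega(l')^2\le1$ and $y\le2k$.

For any $S$-measurable choice of $l'$, test $Z(\cdot,l')$ against a nearly maximizing unit vector from a $1/2$-net. By (12), $Ey(l')\le2\tau$. Since $\omega$ is determined by $S$,
$$E\|Z\|_2^2\le2k\,E\max_{l'}E_Sy(l')\le4k\tau.$$
Applying (C) to $Z$ and the remaining factors shows that the elementary sum has negligible mean. This proves the claim about (13). $\square$

### 5.3 Vertical fields

For a real centred low field $g$, let $W(g)$ be the orthogonal projection of $\nabla g$ onto the vertical fields. It is low by (T).

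**Lemma 5.2** *For every bounded known real $w$, we have $\|wW(g)\|\ge\|wg\|$.*

**Proof.** Fix $t,\eta>0$. Choose bounded real fields $u_1,\dots,u_r$ and bounded known vector fields $e_1,\dots,e_r$ with
$$\Big\|\nabla g-W(g)-\sum u_ie_i\Big\|\le\eta.$$
Let the short message $S$ determine $w$ and the $e_i$. As before, we may assume $\|g\|_2\le k$.

Remove from $g$ its projection on the first $\lceil D^k\rceil$ eigenfunctions of the kernel $\Sigma(x,y)=E_Sg(x)g(y)$. This projection is within $o(1)$ of a known sequence. Since $g$ is centred, the projection has norm zero in the limit.

The new kernel has trace at most $k^2$ and eigenvalues at most $k^2D^{-k}$. Hence, by (11) on $\mathbb T^2$, its pointwise powers satisfy
$$\|\Sigma^m\|_2\le e^{O(k)}D^{-mk/2}\quad\text{for fixed }m.\tag{14}$$

Let $u$ be any real field, and fix $\gamma>0$. Put $u^*=u/(\gamma+\sqrt{E_Su^2})$, define $g^*$ in the same way, and set $\rho(x,y)=E_Su^*(x)g^*(y)$. For even $m$, take $m$ copies of $(u^*,g^*)$ that are conditionally independent given $S$. Let $U$ and $G$ be the products of the copies of $u^*$ and of $g^*$. Both have norm at most 1, and
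$$E\int E_z\,\rho(x,x+z)^m\,dx=E\int U\,P_tG.$$

The conditional second moment kernel of $G$ is bounded in absolute value by $\gamma^{-2m}|\Sigma|^m$. By (7) and (14), the part of $G$ with $N\le m-1$ has mean squared norm at most
$$e^{O(k)}D^{(m-1)k/2}D^{-mk/2}\to0.$$
So the limiting $m$-th moment of $\rho$ is at most $e^{-t(m-1)}$. As $m$ is arbitrary, $|\rho|\le e^{-t}+o_P(1)$, where the probability refers to $(S,x,z)$. As $\gamma$ is also arbitrary,
$$E_S\big(g(x+z)-u(x)\big)^2\ge(1-e^{-2t})E_Sg(x+z)^2-o_P(1).\tag{15}$$

Take $u=g+\sum a_iu_i$. The left side of (15) is a quadratic polynomial in $a\in\mathbb R^r$, with coefficients bounded in probability. By finite nets, (15) holds uniformly for $a$ in bounded sets. It therefore holds for $a_i=e_i(x)\cdot z$, which are bounded in probability.

Multiply by $w(x)^2$ and integrate. The error term can be taken to be at most $E_Sg(x+z)^2$, so it is uniformly integrable.

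By Parseval's identity, the root mean square of $g(x+z)-g(x)-z\cdot\nabla g(x)$ is $O(t)$, and that of $g(x+z)-g(x)$ is $O(\sqrt t)$. We obtain
$$\sqrt{2t}\,\big(\|wW(g)\|+C\eta\big)+Ct\ge\sqrt{1-e^{-2t}}\,\big(\|wg\|-C\sqrt t\big),$$
with $C$ independent of $t$ and $\eta$. Let $\eta\to0$, divide by $\sqrt{2t}$, and let $t\to0$. $\square$

Now take a finite list $F=(W_1,\dots,W_r)$ of representatives of fields $W(g_i)$. Put
$$h_i=-\operatorname{div}W_i,\qquad\mathcal D_i=W_i\cdot\nabla,\qquad K_{ij}=\mathcal D_ih_j,\qquad\Gamma_{ij}=W_i\cdot W_j.$$
The entries of $K$ and $\Gamma$ are products of two fields, so they define integrable variables on the limit space.

**Lemma 5.3** *We have $\lim E\int|\mathcal D_iW_j|=0$. The matrices $K$ and $\Gamma$ are $\mathcal B$-measurable, $K$ is symmetric, and $0\preceq\Gamma\preceq K$ almost surely.*

**Proof.** Let $V=W_i$, and let $U$ be one of $W_j$, $\nabla h_j$, $\nabla W_j$. The contraction $V\cdot U$ is then $\Gamma_{ij}$, $K_{ij}$ or $\mathcal D_iW_j$. Apply Lemma 5.1 to $V$ and $U$, and put $\Sigma_V=E_S(VV^T)$.

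In the conditional variance of $V\cdot U$, one of the three pairings cancels. Each of the other two is at most $\|\Sigma_V\|_{\rm op}E_S|U|^2$. Thus, up to an error that is $o(1)$ in $L_1$,
$$E_S|V\cdot U-E_S(V\cdot U)|^2\le2\|\Sigma_V\|_{\rm op}\,E_S|U|^2.$$
A unit top eigenvector of $\Sigma_V$ is a bounded known field. Since $V$ is vertical, $E\int\|\Sigma_V\|_{\rm op}\to0$. Taking square roots and integrating shows that $V\cdot U$ is within $o(1)$ in $L_1$ of a known sequence.

A product $v$ of two low fields satisfies $\mathbb E|P_tv-v|=O(\sqrt t)$. So $K$ and $\Gamma$ are $L_1$ limits of smooth known fields, and hence are $\mathcal B$-measurable.

Let $e$ be the unit direction of the known approximation to $\mathcal D_iW_j$. Then
$$\lim E\int|\mathcal D_iW_j|=\lim E\int e\cdot\mathcal D_iW_j\le\|W_i\|\,\big\|(e\cdot\partial_aW_j)_{a\le n}\big\|.$$
If $W_j$ is replaced by $P_tW_j$, then by (9) the square of the last norm is at most
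$$\frac1{2t}\lim\sup_z\,E\int\big(e(x)\cdot W_j(x+z)\big)^2dx,$$
where the supremum over $z$ is taken for each $\varepsilon$. This is zero because translates of $e$ are known. Letting $t\to0$ proves the first assertion.

For smooth known $w$ we have $\|\mathcal D_iw\|=0$. Integration by parts gives $\mathbb E\,wK_{ij}=\mathbb E\,wh_ih_j$. Hence $K=\mathbb E(hh^T\mid\mathcal B)$, which is symmetric.

For $a\in\mathbb R^r$, put $g=\sum a_ig_i$. Another integration by parts and Lemma 5.2 give
$$\|wW(g)\|^2=\langle w^2W(g),\nabla g\rangle=\langle w\,a\cdot h,\,wg\rangle\le\|w\,a\cdot h\|\,\|wW(g)\|.$$
Thus $\mathbb E\,w^2a^T\Gamma a\le\mathbb E\,w^2a^TKa$ for all such $w$ and $a$. This proves $\Gamma\preceq K$. $\square$

### 5.4 The Gaussian factor

Call a bounded variable on the limit space *$F$-invariant* if it has a uniformly bounded representative $u$, of class $C^1$ in $x$, with $\lim E\int|\mathcal D_ju|=0$ for all $j\le r$.

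Such variables are closed under smooth functions of finitely many of them. By a diagonal choice of representatives, they are also closed under bounded convergence in probability. They therefore form $L_\infty(\mathcal I_F)$ for a $\sigma$-algebra $\mathcal I_F$. This $\sigma$-algebra contains $\mathcal B$, and it decreases when $F$ is enlarged.

Write $W$ for the matrix with columns $W_i$, and $K^+$ for the pseudo-inverse of $K$.

**Lemma 5.4**

1. *Given $\mathcal I_F$, the vector $h$ has law $\mathcal N(0,K)$. Thus $\zeta=(K^+)^{1/2}h$ is standard Gaussian on the range of $K$.*
2. *Every smooth real field $v$ can be written as $v=\psi(\zeta)$, where $\psi$ is an $\mathcal I_F$-measurable random $C^1$ function with $|\psi|\le\sup|v|$ and $|\nabla\psi(\zeta)|\le|\nabla v|$.*
3. *If $F'\supset F$, each component of the corresponding vector $h'$ is an affine function of $h$ with $\mathcal I_F$-measurable coefficients.*

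**Proof.** (1) For invariant $u$ and $\xi\in\mathbb R^r$, integration by parts gives
$$\mathbb E\,h_jue^{i\xi\cdot h}=i\,\mathbb E\,(K\xi)_jue^{i\xi\cdot h}.$$
So the conditional characteristic function $\chi$ of $h$ solves $\nabla\chi=-K\xi\,\chi$. This proves (1).

For the other parts we need a localization rule. Let $F'\supseteq F$ and $Z=|W'|^2+|h'|^2$. *A uniformly bounded $C^1$ sequence $u$ is $F$-invariant if*
$$\lim E\int1_{\{Z\le R\}}|\mathcal D_ju|=0\quad\text{for all }R\text{ and all }j\le r.\tag{16}$$
To see this, multiply $u$ by $\beta(Z/R)$, where $\beta$ is a smooth compactly supported function equal to 1 near zero. We have
$$|\mathcal D_j\beta(Z/R)|\le CR^{-1/2}\big(|\mathcal D_jW'|+|\mathcal D_jh'|\big),$$
and the right side has mean $O(R^{-1/2})$. Now let $R\to\infty$ diagonally.

(2) Let $\Phi(b)$, $b\in\mathbb R^r$, be the limit of $v(x+W(x)b)$. Almost surely $\Phi$ is $C^1$, with $\Phi(0)=v$ and $\nabla\Phi(0)=W^T\nabla v$. We show that $\Psi(b)=\Phi(b-K^+h)$ is invariant for each $b$.

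It suffices to work on the $\mathcal B$-measurable events on which $K^+$ is bounded. Choose invariant representatives $\iota$ for the indicator of such an event and $A$ for its product with $K^+$. The $\mathcal D_j$ derivative of $\iota\,v(x+W(b-Ah))$ is
$$(\mathcal D_j\iota)\,v+\iota\,\nabla v\cdot\big[(\mathcal D_jW)(b-Ah)-W(\mathcal D_jA)h+W_j-WA\,\mathcal D_jh\big],$$
with $v$ and $\nabla v$ evaluated at the shifted point.

On $\{Z\le R\}$, the terms containing $\mathcal D_j\iota$, $\mathcal D_jW$ or $\mathcal D_jA$ tend to zero in $L_1$. On the chosen event, the squared length of the remaining vector has limit $c^T\Gamma c$, where $c$ is the $j$-th column of $I-K^+K$. This is zero because $\Gamma\preceq K$. Uniform integrability now gives (16).

Put $\psi(y)=\Psi((K^+)^{1/2}y)$. Then $v=\psi(\zeta)$ and $\nabla\psi(\zeta)=(K^+)^{1/2}W^T\nabla v$. The gradient bound follows from $(K^+)^{1/2}\Gamma(K^+)^{1/2}\preceq I$.

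(3) Let $h_a$ be a component of $h'$, and let $d=(K'_{aj})_{j\le r}$. Since $K'\succeq0$, the vector $d$ lies in the range of $K$. Thus the limiting $\mathcal D_j$ derivative of $h_a-d^TK^+h$ is $d_j-(d^TK^+K)_j=0$. Localize as in (2), and apply (16) to the arctangent of this variable. $\square$

### 5.5 End of the proof

For $j\ge1$, let $\mathcal P_j^F$ be the closed subspace of real fields that are polynomials in $h$ of degree less than $j$, with $\mathcal I_F$-measurable coefficients. By Lemma 5.4 (3), these subspaces decrease as $F$ grows. Their projections $Q_j^F$ therefore converge strongly to the projection $Q_j$ onto
$$\mathcal P_j=\bigcap_F\mathcal P_j^F.$$
A translate of a list $F$ is again such a list. So $\mathcal P_j$ is translation invariant, and by (T) the projection $Q_j$ commutes with the spectral resolution of $N$. The same holds for the projection onto $L_2(\mathcal B)\subset\mathcal P_1$.

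For smooth $v=\psi(\zeta)$, the projection $Q_j^F$ truncates the conditional Hermite expansion of $\psi$. Lemma 5.4 (2) gives $j\|(1-Q^F_j)v\|^2\le\|\nabla v\|^2$. In the limit over $F$,
$$j\|(1-Q_j)v\|^2\le\|\nabla v\|^2.\tag{17}$$
By continuity, (17) holds for $v=P_tv'$ with any real field $v'$. Hence **the spectrum of $N$ on $\mathcal P_j^\perp$ lies in $[j,\infty]$.**

Since $MP_t\to M$ in operator norm as $t\to0$, it suffices to prove Proposition 4.1 for smooth $\varphi$ with $|\varphi|\le1$. Put
$$\bar\varphi=\mathbb E(\varphi\mid\mathcal B),\qquad\varphi_0=Q_1\varphi,\qquad\varphi_j=(Q_{j+1}-Q_j)\varphi\quad(j\ge1).$$
By (17), $\varphi=\sum_{j\ge0}\varphi_j$. Apply Lemma 2.1 conditionally on $\mathcal I_F$, and pass to the limit over $F$ in each finite partial sum. This gives
$$\sum_{j\ge1}\|M\varphi_j\|^2\le\sum_{j\ge1}j^{-s}\|\varphi_j\|^2\le\kappa_s^2\big(1-\|\varphi_0\|^2\big).\tag{18}$$

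It remains to treat $\varphi_0-\bar\varphi$. Let $g$ be its spectral part in $[0,\theta]$. Then $g$ lies in $\mathcal P_1$ and is orthogonal to $L_2(\mathcal B)$. For bounded known $w$,
$$\langle g,w\rangle=\lim_{t\to0}\langle g,P_tw\rangle=0,$$
so $g$ is centred.

Take the one-element list $F=(W(g))$. The field $g$ is $\mathcal I_F$-measurable, while $\mathbb E(h\mid\mathcal I_F)=0$. By Lemma 5.2,
$$0=\langle g,h\rangle=\langle\nabla g,W(g)\rangle=\|W(g)\|^2\ge\|g\|^2.$$
Thus $\varphi_0-\bar\varphi$ has no spectral mass in $[0,\theta]$. By (6),
$$\|M(\varphi_0-\bar\varphi)\|^2\le(\log2)^s\|\varphi_0\|^2\le\kappa_s^2\|\varphi_0\|^2.\tag{19}$$

The fields on the left sides of (18) and (19) are mutually orthogonal. Adding the two bounds gives $\|M(\varphi-\bar\varphi)\|\le\kappa_s$. Finally, $\bar\varphi$ is a limit of known fields with values in $[-1,1]$. This proves Proposition 4.1, and with it Theorem 1. $\square$

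**Remark 5.1** The argument rests on the inequality $1/\log2<3/2$. Lemma 5.1 controls frequencies up to $|l|^2=3k/2$, while (19) needs control up to $|l|^2=k/\log2\approx1.443\,k$.
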